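# AN INTEGRAL TEST FOR GLOBAL SAMPLED-DATA STABILIZABILITY THROUGH A CHAIN OF INTEGRATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work studies the system $\dot x=f(x)-y$, $y^{(m)}=u$ under zero-order hold, with sampling intervals that vary in $[h_0,h]$ and are not known in advance. The function $f$ is known and $C^1$, with $f(0)=0$ and $f'$ monotone near each of $\pm\infty$. For every $m\ge1$ and every window $[h_0,h]$, we prove a necessary and sufficient condition for global asymptotic stabilizability, in the form of an integral test on $f$. When the test is passed, a static feedback suffices. When it fails, no causal controller keeps all solutions bounded. For $f(x)=\frac c2x\ln(1+x^2)$ with $c>0$, the system is stabilizable exactly when $h-h_0\le 1/(mc)$. For $f(x)=x^3$, it is stabilizable exactly when the sampling is periodic.

# 1. Introduction

Consider a scalar nonlinear system that is actuated through $m\ge1$ integrators:

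$$\dot x=f(x)-y,\qquad y^{(m)}=u,\qquad \xi=(x,y,\dot y,\dots,y^{(m-1)})\in\mathbb R^{m+1},\quad u\in\mathbb R. \tag{1.1}$$

A feedback $k$ acts through a zero-order hold whose sampling times are uncertain:

$$u(t)=k(\xi(\tau_i)),\quad t\in[\tau_i,\tau_{i+1}),\qquad h_0\le\tau_{i+1}-\tau_i\le h. \tag{1.2}$$

Karafyllis and Kravaris [8] studied global stabilization for all such schedules with $h_0=0$. Their main example is a perturbed version of the jet engine model, which up to signs is (1.1) with $m=1$ and $f(x)=\frac32x^2-\frac12x^3$. They stabilize it for small $h$, using the dissipation provided by the cubic term. This raises a question: for which $f$ does a global stabilizer exist at all, and for which $h$? In continuous time there is no obstruction for smooth $f$, since (1.1) is then globally feedback linearizable.

The earlier work that bears on this question falls into the following groups:

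* Global results for sufficiently fast sampling. These cover triangular systems with linear growth [7], homogeneous systems of degree zero [5], feedforward systems [9], and systems with the reachability property of [8]. It is noted in [9] that global stabilization under uncertain schedules is not possible in general.
* Semiglobal results, in which the sampling period shrinks as the set of initial states grows [10,12,14].
* Estimates of the allowable sampling period for a given emulated controller [13].
* Impossibility theorems that hold for all controllers, in which the obstruction is an unknown nonlinearity [15].

The first three groups give sufficient conditions for stabilizability. The fourth does not apply to (1.1), because the plant is known and the state is measured exactly. We know of no earlier work that locates the boundary of stabilizability for (1.1). Two heuristic considerations suggest where it lies.

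1) If $f(x)=ax$ with $a>0$, each state has one constant input $v$ that avoids exponential divergence, and $\dot v=a(v-u)$. For large $a$, a command that changes $v$ by one unit when held for time $h$ changes it by only about $e^{-a(h-h_0)}$ when held for time $h_0>0$.

2) While $v$ is nearly constant and nonzero, $y$ grows like $t^m$ and $f(x)$ follows $y$. If $f'$ increases, the ability to correct $v$ decays along this motion. Stabilization should be possible exactly when the total available correction is infinite.

The second consideration ignores large commands, which can reverse the motion, and it says nothing about how the origin is eventually reached. We prove that the resulting test is nevertheless exact, provided that $f'$ is monotone near each of $\pm\infty$ (Theorems 3.1 and 3.2). For this class of systems, the results

* cover every $m$ and every sampling window, including the critical ones,
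* replace linear growth by the sharp growth rate $|x|\ln|x|$ and identify the constant,
* give the exact maximum allowable sampling period over all causal controllers,
* show that arbitrarily small jitter can destroy stabilizability, even for a forward complete plant.

**Notations**

* $\varphi(t,\xi,u)$ is the solution with initial state $\xi$ and constant input $u$.
* $\zeta(p)=(p,f(p),0,\dots,0)$, $p\in\mathbb R$, are the equilibria of (1.1) for $u=0$.
* $|\cdot|$ is the Euclidean norm, $s^{\pm}=\max(\pm s,0)$, and $KL$ is the usual class of comparison functions.
* In proofs, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on the system and on $h_0,h$.

# 2. Main Assumptions and Notions

We study (1.1) under the following hypotheses.

**(H1)** $f\in C^1(\mathbb R)$ and $f(0)=0$.

**(H2)** For some $x_*>0$, the derivative $f'$ is monotone on $[x_*,\infty)$ and on $(-\infty,-x_*]$.

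Every polynomial satisfies (H2). Throughout, $h>0$ and $0\le h_0\le h$.

**Definition 2.1:** *A **schedule** is a sequence $0=\tau_0<\tau_1<\dots$ with $\tau_i\to\infty$ and $h_0\le\tau_{i+1}-\tau_i\le h$. System (1.1) is **$[h_0,h]$-stabilizable** if there exist $\sigma\in KL$ and a locally bounded $k$, continuous at $0$ with $k(0)=0$, such that for every schedule and initial state the solution of (1.1), (1.2) satisfies*

$$|\xi(t)|\le\sigma(|\xi(0)|,t),\qquad t\ge0.$$

*A **causal controller** is any rule that selects the constant input on $[\tau_i,\tau_{i+1})$ as a function of $\xi(0),\tau_0,\dots,\tau_i$.*

**Remark 2.2:** For $h_0=0$, this is robust global stabilizability with positive sampling rate and maximum allowable sampling period $h$, as in [8, Definition 2.1 and Remark 2.2(b)]. A causal controller may use a clock and the entire past trajectory.

Define

$$\gamma(a)=\begin{cases}a\,e^{-ha},& h_0=0,\\ e^{-(h-h_0)a},& h_0>0.\end{cases}$$

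**Definition 2.3:** *The end $+\infty$ is **obstructing** if $f'(x)\to+\infty$ as $x\to+\infty$ and*

$$\int^{+\infty}\gamma(f'(x))\,f'(x)\,|f(x)|^{\frac1m-1}\,dx<\infty. \tag{2.1}$$

*The end $-\infty$ is obstructing if $f'(x)\to+\infty$ as $x\to-\infty$ and the same integrand is integrable near $-\infty$.*

The substitution $(\xi,u)\to(-\xi,-u)$ exchanges the two ends. If $\beta(Y)$ is the value of $f'$ at the point near a given end where $|f|=Y$, then (2.1) reads $\int^\infty\gamma(\beta(Y))\,d(Y^{1/m})<\infty$.

Our first lemma holds for every $C^1$ drift.

**Lemma 2.4:** *For all $R,X,T>0$ there is $U>0$ with the following property. If $|\xi(0)|\le R$ and the input is a constant $u\le-U$, then, as long as the solution exists, $x(t)\ge-R-1$ for $t\ge0$ and $x(t)>X$ for $t\ge T$. The symmetric statement holds for $u\ge U$.*

**Proof:** For $u\le-1$, the polynomial $y$ has an upper bound on $[0,\infty)$ that depends only on $R$. Hence $x>-R-1$ on an interval $[0,t_1]$, with $0<t_1<T$ independent of $u$ and $\xi(0)$. For large $U$, $y$ is so negative on $[t_1,\infty)$ that $\dot x>(X+R+1)/(T-t_1)$ whenever $t\ge t_1$ and $x\in[-R-1,X]$. ◁

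In the rest of this section, the drift $f$ in (1.1) is replaced by a function $g$ of the following type.

**Definition 2.5:** *A function $g\in C^1(\mathbb R)$ is **expanding** if $\liminf_{|x|\to\infty}g'(x)>0$. A solution with a bounded, piecewise constant input is **tame** if it exists on $[0,\infty)$ and $|x(t)|$ is bounded by a polynomial.*

Let $S(p,q)$ be the mean of $g'$ between $p$ and $q$, with $S(p,p)=g'(p)$. For expanding $g$ there are $a,D,p_0>0$ such that

$$S\ge-D,\qquad S(p,q)\ge a\ \text{ for }|p|\ge p_0,\ q\in\mathbb R,\qquad \operatorname{sgn}(x)g(x)\ge a|x|-D. \tag{2.2}$$

Indeed, a fixed compact set occupies only a small fraction of any segment with a distant endpoint. For the same reason, if $g'\to+\infty$ at both ends, then $\inf_qS(p,q)\to\infty$ as $|p|\to\infty$.

We will use the classical sublevel estimate (see [3]): on an interval where $y^{(m)}\ge V>0$,

$$\operatorname{meas}\{t:|y(t)|\le Q\}\le C(Q/V)^{1/m}. \tag{2.3}$$

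To see this, note that a set of measure greater than $\mu$ contains $m+1$ points with mutual distances at least $\mu/(2m)$. The divided difference of $y$ at such points lies between $V/m!$ and $(m+1)Q(2m/\mu)^m$.

It follows that for a constant input $v\ne0$, any initial state, and $Q>2\max_{[-r,r]}|g|$,

$$\operatorname{meas}\{t:|x(t)|\le r\}\le C(Q/|v|)^{1/m}+Cr/Q. \tag{2.4}$$

This is because $\{|y|>Q\}$ consists of at most $2m+1$ intervals. On each of them, $x$ crosses $[-r,r]$ at most once, with speed at least $Q/2$. Taking $Q=|v|^{1/2}$ shows that the measure in (2.4) tends to zero as $|v|\to\infty$, uniformly in the initial state.

The next lemma uses a shooting argument of Ważewski type (see [6]).

**Lemma 2.6:** *Let $g$ be expanding.*

*(a) For each $\xi$, exactly one constant input $v(\xi)$ gives a tame solution. The function $v$ is continuous.*

*(b) For all $\xi$, $T>0$ and $w\in\mathbb R$, there is $u$ such that $\varphi(T,\xi,u)$ exists and $v(\varphi(T,\xi,u))=w$.*

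**Proof:** For a bounded input, put

$$B_\pm(t)=\int_0^\infty e^{-as}\big(y(t+s)^\pm+D\big)\,ds.$$

By (2.2), $\frac d{dt}(x-B_+)\ge a(x-B_+)$ whenever $x>B_+$. If $x>B_+$ at some time, $x$ therefore grows at least exponentially or blows up, and we say that it *escapes upward*. Likewise, it *escapes downward* if $x<-B_-$ at some time. Thus a solution is tame exactly when

$$-B_-(t)\le x(t)\le B_+(t)\quad\text{for all }t\ge0. \tag{2.5}$$

Fix $T\in(0,\infty]$, and apply the input $u$ on $[0,T)$ and $w$ afterwards. The two kinds of escape are mutually exclusive, and each is an open condition on $(\xi,u)$. Since $y(t)$ is nondecreasing in $u$, so is $B_+(t)$. Lemma 2.4, used at time $\min(T,1)$, then gives upward escape for all sufficiently negative $u$. Similarly, all sufficiently positive $u$ give downward escape. By connectedness, some $u$ gives a tame solution.

Let $x,\bar x$ be tame solutions from the same state, and put $A(t)=\int_0^tS(\bar x,x)\,ds$. Then $\frac d{dt}[e^{-A}(x-\bar x)]=-e^{-A}(y-\bar y)$. If $A(t)-at$ is bounded below, we obtain

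$$\int_0^\infty e^{-A(t)}\big(y(t)-\bar y(t)\big)\,dt=0. \tag{2.6}$$

By (2.2) and (2.4), this applies whenever $\bar x$ has a nonzero constant input. Two different constant inputs would make $y-\bar y$ a nonzero multiple of $t^m$, contradicting (2.6). This proves uniqueness, and (b) follows from the case $T<\infty$.

Consequently, constant inputs below $v(\xi)$ give upward escape, and those above it give downward escape. Escape under the inputs $v(\xi)\pm\varepsilon$ persists at nearby states, so $v$ is continuous. ◁

We call $v(\xi)$ the **balancing control**. The next lemma describes how it changes during one hold.

**Lemma 2.7:** *Let $g$ be expanding. Suppose that $\varphi(T,\xi,u)$ exists, where $T>0$, and write $v=v(\xi)$ and $\hat v=v(\varphi(T,\xi,u))$. Assume that either $g'\ge a$ everywhere, or $|v|$ exceeds a suitable constant depending only on the system.*

*Let $\bar x$ be the solution from $\xi$ with input $v$. Let $x$ be the solution with input $u$ on $[0,T)$ and $\hat v$ afterwards. Denote by $A_-$ and $A_+$ the minimum and maximum of $\int_t^{t+T}S(\bar x,x)\,ds$ over $t\in[0,1]$. Then there is $G>1$ with*

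$$\hat v-u=G\,(v-u),\qquad ce^{A_-}\le G\le Ce^{A_+}. \tag{2.7}$$

*If $g'\ge a$ everywhere, then also*

$$G\ge e^{aT},\qquad 1-1/G\ge c\,(1-e^{-A_-}). \tag{2.8}$$

**Proof:** Both solutions are tame, and $m!\,(y-\bar y)=(u-v)t^m+(\hat v-u)((t-T)^+)^m$. Hence (2.6) gives the identity in (2.7), with

$$\frac1G=\frac{\int_0^\infty e^{-A(t+T)}t^m\,dt}{\int_0^\infty e^{-A(t)}t^m\,dt}.$$

This ratio is less than one because $(t-T)^+<t$ for $t>0$.

By (2.2) and (2.4), either assumption ensures that $A(t')-A(t)\ge a(t'-t)-1$ for $t'\ge t$. In each integral, the exponential factor at a point $t\ge1$ is thus at most $e^{1-a(t-1)}$ times its minimum on $[0,1]$. Each integral is therefore at most $C$ times its part over $[0,1]$. Comparing these parts proves the bounds in (2.7).

Finally, $1/G$ is the mean of $e^{-(A(t+T)-A(t))}$ for a probability measure that gives mass at least $c$ to $[0,1]$. This proves (2.8). ◁

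The last lemma of this section shows that $g(x)$ follows $y$ along slowly varying tame solutions.

**Lemma 2.8:** *Let $g$ be expanding. There are $\delta\in(0,1)$ and $Y_0>0$ with the following property. Consider a tame solution with $y(0)=Y$, where $|Y|\ge Y_0$. Suppose that $|y^{(j)}(0)|\le\delta|Y|$ for $1\le j<m$ and that $|u(t)|\le\delta|Y|$ for all $t$. Then*

$$y(t)/Y\in[\tfrac12,2]\quad\text{and}\quad g(x(t))/Y\in[\tfrac12,2]\qquad\text{for }t\in[0,h+1].$$

**Proof:** Assume $Y>0$, the other case being symmetric. For small $\delta$, Taylor's formula gives $|y(t+s)-Y|\le\frac18Ye^{as/2}$ for $t\in[0,h+1]$ and $s\ge0$.

For large $Y$, choose $p>p_0$ with $g(p)=Y/2$. Suppose that $x(t)<p$, and put $z(s)=e^{-as}(p-x(t+s))$. As long as $z>0$, (2.2) gives

$$z'(s)\ge e^{-as}\big(y(t+s)-g(p)\big)\ge Y\big(\tfrac12e^{-as}-\tfrac18e^{-as/2}\big).$$

The right side has a nonnegative integral over every interval $[0,s]$. Thus $z(s)\ge z(0)>0$ for all $s$, which contradicts tameness. Hence $g(x(t))\ge Y/2$. The same argument with $g(p)=2Y$ and $z=e^{-as}(x-p)$ proves the upper bound. ◁

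# 3. Main Results

The following two theorems together give a necessary and sufficient condition.

**Theorem 3.1:** *Consider (1.1) under (H1), (H2). If at least one end is not obstructing, then the system is $[h_0,h]$-stabilizable. In particular, it is always stabilizable when $h_0=h$.*

**Theorem 3.2:** *Consider (1.1) under (H1), (H2), and suppose that both ends are obstructing. Then there is an open set of initial states, containing $(x,0,\dots,0)$ for all large $|x|$, with the following property. For every initial state in this set and every causal controller, some schedule makes the solution unbounded on its interval of existence.*

**Corollary 3.3:** *Assume (H1), (H2) and $h_0<h$. Suppose that $f'(x)/\ln|x|$ has limits $c_\pm\in[-\infty,+\infty]$ as $x\to\pm\infty$, and let $c_*=\min(c_+,c_-)$. Then (1.1) is $[h_0,h]$-stabilizable if $mc_*(h-h_0)<1$, and is not if $mc_*(h-h_0)>1$.*

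**Remark 3.4:** Theorem 3.1 is an existence result for an exactly known plant with exact measurements. Its feedback is linear near the origin, but may be discontinuous and unbounded elsewhere. No robustness to disturbances or measurement errors is claimed.

Theorem 3.1 needs three more lemmas, which are proved in the Appendix. The first two adapt low-gain design [11]. Fix a row $\kappa=(\kappa_0,\dots,\kappa_{m-1})$ such that $s^m+\sum_j\kappa_js^j$ is Hurwitz. For $\omega>0$ and a set point $y_*$, put

$$Z=\big(\omega^m(y-y_*),\ \omega^{m-1}\dot y,\ \dots,\ \omega y^{(m-1)}\big).$$

**Lemma 3.5:** *For every $C_0>0$ there are a norm $\|\cdot\|$ and constants $\mu,\lambda>0$ and $c_0\in(0,1)$ with the following property. Let $0<\Gamma\le1$, $0<\omega\le c_0\Gamma$ and $0<\Delta\le h$. Let $y^{(m)}=u$ be constant on $[0,\Delta]$, and put $w=-\kappa Z(0)$. If real numbers $v,\hat v$ satisfy*

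$$|u-v|\le C_0|w-v|,\qquad \hat v=v+\theta(w-v),\qquad\Gamma\Delta\le\theta\le1,$$

*then $N(Z,v)=\|Z\|+\mu|v+\kappa Z|$ satisfies*

$$N(Z(\Delta),\hat v)\le(1-\lambda\omega\Delta)\,N(Z(0),v).$$

*Moreover, for $\omega\le c_0$ the input $u=w$ gives $\|Z(\Delta)\|\le(1-\lambda\omega\Delta)\|Z(0)\|$.*

**Lemma 3.6:** *For every $\alpha\in\mathbb R$ there are a row $K$, a norm $\|\cdot\|_\alpha$ and constants $\varepsilon,\lambda_\alpha>0$ with the following property. If $r>0$, $|f'-\alpha|\le\varepsilon$ on $[p-r,p+r]$ and $\|\xi-\zeta(p)\|_\alpha\le r$, then the input $u=K(\xi-\zeta(p))$ gives*

$$\|\varphi(\Delta,\xi,u)-\zeta(p)\|_\alpha\le(1-\lambda_\alpha\Delta)\|\xi-\zeta(p)\|_\alpha,\qquad0\le\Delta\le h.$$

Let $\Theta$ be a closed ball of positive radius on which Lemma 3.6 applies with $p=0$ and $\alpha=f'(0)$. As in [8], it remains to reach this locally controlled set. The next lemma allows us to use memory while doing so. Its proof is a viability construction in the spirit of [2]; see [1] for a related result on switched linear systems.

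**Lemma 3.7:** *Suppose that for each $R>0$ there are a causal controller and a constant $M$ with the following property. For $|\xi(0)|\le R$ and every schedule, the state lies in $\Theta$ at some sampling time $\tau\le M$, with $|\xi|\le M$ on $[0,\tau]$ and $|u|\le M$ on $[0,\tau)$. Then (1.1) is $[h_0,h]$-stabilizable.*

**Proof of Theorem 3.1:** If $h_0=h$, then $\gamma=1$ and neither end is obstructing. In general, we may assume by symmetry that $+\infty$ is not obstructing. Fix $R>0$. Below, "uniformly" refers to all schedules and all $|\xi(0)|\le R$.

**FACT:** *There are $\bar p>0$ and a causal controller under which the state and input are uniformly bounded, and the distance from $\xi(t)$ to $\zeta([-\bar p,\bar p])$ tends to zero uniformly.*

The Fact implies the theorem by a slow motion along the equilibria, an idea used for example in [4]. By Lemma 3.6 and compactness, there is $r>0$ such that each $\zeta(p)$ with $|p|\le\bar p$ attracts its $r$-neighborhood exponentially under a suitable feedback, with constants independent of $p$. Once the state is within $r$ of such a point, join that point to the origin by a bounded number of these equilibria, spaced at most $r/2$ apart. Aim at each in turn, switching when the sampled distance is at most $r/2$. The state reaches $\Theta$ with uniform bounds, so Lemma 3.7 applies.

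To prove the Fact, let $\Lambda=\lim_{x\to+\infty}f'(x)\in[-\infty,+\infty]$. We enlarge $x_*$ when needed. Constants in Cases 1 and 2 may depend on $R$.

**Case 1: $\Lambda<0$.** Assume $f'\le-a<0$ on $[x_*,\infty)$. Apply the input $-U$ of Lemma 2.4, with $X=x_*$ and $T=1$. The solution is global, because $f$ is bounded above on $[-R-1,\infty)$. Moreover, $y=-Ut^m/m!+O(t^{m-1})$ and $y^{(j)}=O(t^{m-1})$ for $j\ge1$.

At the first sampling time $\tau$ after a large fixed time, set $y_*=y(\tau)$ and switch to $u=-\kappa Z$ with $\omega=c_0$. By Lemma 3.5, $\|Z(t)\|\le C\tau^{m-1}e^{-\lambda\omega(t-\tau)}$. Thus $y<f(x_*)$ from then on, and $x$ stays above $x_*$. Let $p>x_*$ satisfy $f(p)=y_*$. The inequality $\frac d{dt}|x-p|\le-a|x-p|+|y-y_*|$ gives the Fact.

**Case 2: $\Lambda=0$.** Assume $|f'|\le\varepsilon$ on $[x_*,\infty)$, with $\varepsilon$ from Lemma 3.6 for $\alpha=0$. Apply the input $-U$ as in Case 1. Since $f(x)=o(x)$ at $+\infty$, the solution is global. For each $\eta>0$ and large $t$, it satisfies $\dot x\ge-\eta x-C_\eta+ct^m$, where $c$ does not depend on $\eta$. Hence $x(t)/t^m\to\infty$ uniformly, and therefore $|\xi(t)-\zeta(x(t))|=o(x(t))$ uniformly.

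At the first sampling time $\tau$ after a large fixed time, Lemma 3.6 applies with $p=x(\tau)$ and $r=p-x_*$. This gives the Fact.

**Case 3: $0<\Lambda\le+\infty$.** Assume $f'\ge a>0$ on $[x_*,\infty)$. Let $g$ equal $f$ on this half-line, and continue it to the left by its tangent line. Then $g'\ge a$ everywhere. From now on, $v$ is the balancing control for $g$. Whenever we use a solution for $g$, we check that $x\ge x_*$, so that it also solves (1.1). In Lemma 2.8 we take $Y_0\ge2f(x_*)$.

*Step 1: changing the balancing control.* Put $\beta=g'\circ g^{-1}$. For $Y>0$, let $\beta_-(Y)$ and $\beta_+(Y)$ be the minimum and maximum of $\beta$ on $[Y/8,8Y]$. With a small constant $c_1>0$, define the continuous function

$$\Gamma(Y)=\begin{cases}c_1\beta_-(Y)\,e^{-h\beta_+(Y)},&h_0=0,\\ c_1e^{-(h-h_0)\beta_+(Y)},&h_0>0,\end{cases}$$

so that $0<\Gamma\le1$. We claim that

$$\int^\infty\Gamma(Y)\,d(Y^{1/m})=\infty. \tag{3.1}$$

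If $\Lambda$ is finite, $\Gamma$ is bounded away from zero. Otherwise $\beta$ is nondecreasing and the integral in (2.1) diverges. This gives (3.1) at once for $h_0>0$. For $h_0=0$, the inequality $se^{-hs}\le1/h$ gives

$$\gamma(\beta(8Y))=\beta_+e^{-h\beta_+}\le\beta_-e^{-h\beta_+}+h^{-1}e^{-h\beta_-}\le C\big(\Gamma(Y)+\Gamma(Y/64)\big),$$

and (3.1) follows again.

To **aim at $w$** from a state $\xi$ will mean to apply an input $u$ with $v(\varphi(h,\xi,u))=w$. Such an input exists by Lemma 2.6. Write $v=v(\xi)$. By Lemma 2.7, $u-v$ has the sign of $v-w$, and

$$|u-v|\le C_0|w-v|,\qquad C_0=(e^{ah}-1)^{-1}. \tag{3.2}$$

Suppose that the hold actually lasts for time $\Delta$. Let $G_1$ and $G_2$ be the factors of Lemma 2.7 for $[0,\Delta]$ and $[\Delta,h]$, with $G_2=1$ if $\Delta=h$. The new balancing control is

$$\hat v=v+\theta(w-v),\qquad\theta=\frac{G_1-1}{G_1G_2-1}\in(0,1]. \tag{3.3}$$

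Assume now that at the start of the hold

$$y\ge Y_0,\qquad |v|,\ |w|,\ |\dot y|,\dots,|y^{(m-1)}|\le\frac{\delta y}{1+2C_0}. \tag{3.4}$$

Then $v,u,\hat v,w$ are all bounded by $\delta y$ in absolute value, so Lemma 2.8 applies to the three tame solutions from $\xi$ that define $G_1$ and $G_2$. In particular, $x\ge x_*$ during the hold. For any $Y\in[y/4,4y]$, the slopes entering $A_\pm$ lie between $\beta_-(Y)$ and $\beta_+(Y)$. By (2.7) and (2.8),

$$\theta\ge\frac{1-1/G_1}{G_2}\ge c\big(1-e^{-\beta_-\Delta}\big)e^{-\beta_+(h-\Delta)}\ge\Gamma(Y)\Delta. \tag{3.5}$$

The last inequality holds for small $c_1$. For $h_0=0$ it follows from $(1-e^{-\beta_-\Delta})e^{\beta_+\Delta}\ge\beta_-\Delta$. For $h_0>0$ it follows from $\beta_-\ge a$ and $h_0\le\Delta\le h$.

*Step 2: moving to the right end.* We show that there is $C_R>0$ such that, for every $X>0$, system (1.1) can be brought to a state with

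$$x\ge X,\qquad y^{(j)}\le C_R\quad(0\le j<m) \tag{3.6}$$

at a sampling time not exceeding $2h$, with uniformly bounded state and input.

Suppose first that $h_0<h$. Then

$$\int^\infty\frac{dx}{f(x)}=\int^\infty\frac{dY}{Y\beta(Y)}=\infty.$$

This is clear if $\Lambda$ is finite. Otherwise, divergence in (2.1) forces $\beta(Y_k)\le C\ln Y_k$ along a sequence $Y_k\to\infty$, and each interval $[\sqrt{Y_k},Y_k]$ contributes at least $1/(2C)$. Thus solutions cannot blow up to $+\infty$. Apply the input $-U$ of Lemma 2.4, with $T=h$, until the first sampling time not less than $h$. Since $u<0$, (3.6) holds with $C_R=Re^{2h}$.

Now let $h_0=h$. Consider the pairs $(\xi(0),u)$ for which $x(h)>X$ or $x$ blows up to $+\infty$ by time $h$. They form an open set. Indeed, blow-up requires $f$ to be unbounded above at $+\infty$, so there is a level $q>X$ with $f(q)>1+\max_{[0,h]}|y|$. Nearby solutions also exceed this level and cannot return below it by time $h$. Likewise, the pairs with $x(h)<X$ or blow-up to $-\infty$ form an open set, disjoint from the first.

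By Lemma 2.4, the first set contains all $u\le-U(R,X)$, and the second contains all $u\ge U_0(R)$, where $U_0$ is independent of $X$. Hence some $u\in[-U,U_0]$ gives $x(h)=X$, and (3.6) holds with $C_R=(R+U_0)e^h$. The pairs with $|\xi(0)|\le R$ that belong to neither set form a compact set, which gives the uniform bounds.

*Step 3: entering a tame motion.* Reset the clock at a state satisfying (3.6), and apply its balancing control $v_1$. We show that $v_1>1$ and that $x$ stays above $x_*$, provided that $X$ is large.

Put $Q(t)=C_R\sum_{j<m}t^j/j!$. If $v_1\le1$, then $y\le Q+t^m/m!$, and (2.5) bounds $x(0)$ above in terms of $R$. So $v_1>1$ for large $X$.

For a sufficiently large $p\ge x_*$, depending only on $R$,

$$t^{m+\frac12}\frac d{dt}\Big[t^{\frac12-m}\big(y(t)-g(p)\big)\Big]\ge\frac{g(p)}2-mQ(t)+\frac{t^m}{2\,m!}>0\qquad(t>0).$$

Thus $y-g(p)$ changes sign exactly once, from negative to positive. Fix $X>p$. Before the sign change, $x$ cannot cross $p$ downward. Afterwards, $x<p$ would give $\frac d{dt}(p-x)\ge a(p-x)$, contrary to tameness. Hence $x\ge p$ throughout.

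By continuity of $v$, the value $v_1$ is uniformly bounded. Keep this input until the first sampling time $t_0\ge T_0$. For a large fixed $T_0$, we have $y(t_0)\ge2Y_0$, and each $y^{(j)}(t_0)$ is within a factor of two of $v_1t_0^{m-j}/(m-j)!$. The balancing control is still $v_1$.

*Step 4: braking.* From $t_0$ on, aim at $w=0$. Let $\nu(t)=v_1$ for $t<t_0$, and $\nu(t)=v(\xi(\tau_i))$ on each later interval $[\tau_i,\tau_{i+1})$. By (3.2) and (3.3), $\nu$ is nonnegative and nonincreasing, and $\nu\le u\le(1+C_0)\nu$.

Let $P$ be the $m$-fold integral of $\nu$ from $0$. For $t\ge t_0$ and $0\le j<m$,

$$\tfrac12P^{(j)}\le y^{(j)}\le(2+C_0)P^{(j)},\qquad \frac{P^{(j)}(t)}{t^{m-j}}=\int_0^1\frac{(1-s)^{m-j-1}}{(m-j-1)!}\,\nu(ts)\,ds. \tag{3.7}$$

The last expression is nonincreasing in $t$, so $tP^{(j+1)}\le(m-j)P^{(j)}$. Therefore

$$0\le y^{(j)}\le Cy/t^j\quad(1\le j\le m),\qquad0\le\nu\le Cy/t^m, \tag{3.8}$$

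with $C$ independent of $T_0$. For large $T_0$, condition (3.4) thus holds at every sampling time of this step.

Put $E(t)=\int_{t_0}^t\Gamma(y(s))\,ds$, with $E=0$ before $t_0$. By Lemma 2.8 and (3.5), the increment of $E$ over a hold is at most the corresponding $\theta\le1$. Hence $\nu(t)\le v_1e^{1-E(t)}$.

Fix $M\ge1$. We claim that $t\,\Gamma(y(t))\ge M$ at a uniformly bounded time. Suppose that $t\,\Gamma(y(t))<M$ on $[t_0,T]$. For $t$ in this interval and $0<s\le1$, we have $E(ts)\ge E(t)+M\ln s$. Since $E\ge0$, it follows that

$$\nu(ts)\le v_1e^{1-E(ts)/(2M)}\le e\,v_1s^{-1/2}e^{-E(t)/(2M)}.$$

By (3.7), $y(t)\le Cv_1t^me^{-E(t)/(2M)}$. By (3.8),

$$\frac d{dt}y^{1/m}\le\frac{Cy^{1/m}}t\le Cv_1^{1/m}e^{-E(t)/(2mM)}.$$

Multiplying by $\Gamma(y)=\dot E$ and integrating gives

$$\int_{y(t_0)}^{y(T)}\Gamma(Y)\,d(Y^{1/m})\le CMv_1^{1/m}.$$

Now (3.1) bounds $y(T)$ uniformly. Thus $\Gamma(y(T))$ is uniformly bounded away from zero, and $T<M/\Gamma(y(T))$ is uniformly bounded. This proves the claim.

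*Step 5: stopping.* Let $t_*\ge t_0$ be the first time with $t_*\Gamma(y(t_*))\ge M$, and let $\tau$ be the first sampling time not less than $t_*$. With $c_0$ from Lemma 3.5, set

$$y_*=y(\tau),\qquad\Gamma_*=\Gamma(y(t_*)),\qquad\omega=c_0\Gamma_*.$$

Then $y(t_*)\in[y_*/2,y_*]$ and $\omega\tau\ge c_0M$. From $\tau$ on, aim at $w=-\kappa Z$.

For $M\ge1/c_0$, (3.8) gives $N(Z,v)\le C\omega^my_*/M$ at time $\tau$. At any sampling time where this bound holds,

$$|y-y_*|,\ |v|,\ |w|,\ |\dot y|,\dots,|y^{(m-1)}|\le Cy_*/M.$$

Fix $M$ so large that this implies $y\in[y_*/2,2y_*]$ and (3.4). Then (3.5) applies with $Y=y(t_*)$. By (3.2), (3.3) and Lemma 3.5, the next value of $N$ is at most $1-\lambda\omega\Delta$ times the current one, and the argument repeats.

By Step 4, $\tau$, $y_*$ and $1/\omega$ are uniformly bounded. Thus $y-y_*$, its derivatives and $u$ tend to zero exponentially and uniformly. Lemma 2.8 shows that $x$ is uniformly bounded. With $p=g^{-1}(y_*)$, we have $\frac d{dt}|x-p|\ge a|x-p|-|y-y_*|$, so boundedness gives

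$$|x(t)-p|\le\int_0^\infty e^{-as}|y(t+s)-y_*|\,ds\to0.$$

This establishes the Fact in Case 3. ◁

**Proof of Theorem 3.2:** Here $h_0<h$ and $f$ is expanding, so Section 2 applies with $g=f$. For large $Y$, put

$$\beta(Y)=\min\{f'(x):|f(x)|\ge Y\},\qquad\Psi(Y)=\gamma(\beta(Y/4)).$$

By (H2), $\beta(Y)$ is the smaller of the two slopes at the points where $|f|=Y$. Hence $\Psi$ is eventually nonincreasing. Since both ends are obstructing,

$$\int^\infty\Psi(Y)\,d(Y^{1/m})<\infty. \tag{3.9}$$

Put $\Delta_0=(h_0+h)/2$. Recall that $\inf_qS(p,q)\to\infty$ as $|p|\to\infty$, and that the measure in (2.4) tends to zero as $|v|\to\infty$. So there is a function $\varepsilon(V)$, tending to zero as $V\to\infty$, such that in Lemma 2.7

$$G\ge1/\varepsilon(V)\qquad\text{whenever }|v|\ge V/4\text{ and }h-\Delta_0\le T\le h. \tag{3.10}$$

Let $V_0$ be large. The set $\{|v(\xi)|>V_0\}$ is open. By (2.5), it contains $(x,0,\dots,0)$ for large $|x|$. Fix an initial state in this set and a causal controller.

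*Step 1: the schedule.* We construct the schedule in stages. The level $V$ of a stage is the value of $|v|$ at its start. Call a state *slow* if

$$2V,\ |\dot y|,\dots,|y^{(m-1)}|\le\delta|y|.$$

When the controller has selected $u$ at a state $\xi$, choose the length $\Delta$ of the hold as follows.

(a) If $\varphi(h,\xi,u)$ does not exist, or if $|v(\varphi(h,\xi,u))|\ge2V$, take $\Delta=h$. Either the solution blows up, or we start a new stage at the end of this hold.

(b) If (a) does not apply and $\xi$ is slow, put $\alpha=\beta(|y|/2)$. Take $\Delta=h_0$ if $h_0>0$, and $\Delta=1/\alpha$ if $h_0=0$.

(c) Otherwise take $\Delta=\Delta_0$.

For large $V_0$, we have $\Delta\le\Delta_0$ in (b). By symmetry, consider a stage that starts with $v=V$. We prove by induction that

$$|v(\xi(\tau_i))-V|\le V/2 \tag{3.11}$$

as long as only holds of types (b) and (c) have occurred.

*Step 2: the change during one hold.* Assume (3.11) at $\xi$, and suppose that (a) does not apply. Write $v_t=v(\varphi(t,\xi,u))$. Then $|v_h|<2V$, so $(G-1)|v_0-u|=|v_h-v_0|\le4V$. By (3.10), $|v_0-u|<V/8$ for large $V_0$. Hence

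$$3V/8\le u\le13V/8,\qquad|v_h-u|\le4V. \tag{3.12}$$

If $t\le\Delta_0$ and $|v_t-u|\le V/8$, then $v_t\ge V/4$. Lemma 2.7 on $[t,h]$ then gives $|v_t-u|\le4\varepsilon(V)V<V/8$. By continuity, this estimate holds on all of $[0,\Delta_0]$. Since the factor for $[0,\Delta]$ exceeds one,

$$|v_\Delta-v_0|\le|v_\Delta-u|\le4V/G_2\le4\varepsilon(V)V, \tag{3.13}$$

where $G_2$ is the factor for $[\Delta,h]$.

In case (b), the two solutions that define $G_2$ are tails of tame solutions from $\xi$ whose inputs are bounded by $2V$. By Lemma 2.8, the slope between them is at least $\alpha$ on $[\Delta,h+1]$. Hence $G_2\ge ce^{\alpha(h-\Delta)}$. Lemma 2.8 also gives $V\le|y(t)|\le2|y(0)|$ during the hold. With either choice of $\Delta$ in (b), it follows that

$$|v_\Delta-v_0|\le CV\Delta\,\gamma(\alpha)\le CV\int_0^\Delta\Psi(|y(t)|)\,dt. \tag{3.14}$$

*Step 3: the total change during a stage.* Let $\Sigma$ be the time interval covered by the first $n$ holds of the stage. Suppose that all of them are of type (b) or (c), and that (3.11) holds at the start of each. By (3.12), $V/4\le y^{(m)}\le2V$ on $\Sigma$.

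By (2.3) and (3.14), the total change of $v$ in the holds of type (b), divided by $V$, is at most

$$C\int_{\Sigma\cap\{|y|\ge V\}}\Psi(|y|)\,dt\le C\sum_{k\ge0}2^{k/m}\Psi(2^kV)\le CV^{-1/m}\int_{V/2}^\infty\Psi(Y)\,d(Y^{1/m}).$$

By (3.9), this is less than $1/4$ for large $V_0$.

Next we bound the number of holds of type (c). By Rolle's theorem, the functions $y,\dots,y^{(m-1)}$ have at most $m^2$ zeros in $\Sigma$ altogether. Write $I_j=[t-j\rho,t+j\rho]$, and suppose that $I_m$ lies in $\Sigma$ and contains none of these zeros. We show by downward induction that

$$\sup_{I_j}|y^{(j)}|\le K_j\inf_{I_j}|y^{(j)}|,\qquad K_m=8,\quad K_{j-1}=e^{2mK_j}.$$

Suppose that this holds for some $j\ge1$, and let $s\in I_{j-1}$. The function $y^{(j-1)}$ is monotone and has no zero on $[s-\rho,s+\rho]$. Therefore

$$|y^{(j-1)}(s)|\ge\rho\,|y^{(j)}(s)|/K_j. \tag{3.15}$$

Integrating the logarithmic derivative of $y^{(j-1)}$ over $I_{j-1}$ gives the next case.

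Fix $\rho$ large, depending only on $m$ and $\delta$. Then the inequalities (3.15) at $s=t$, together with $y^{(m)}\ge V/4$, show that $\xi(t)$ is slow. Every hold of type (c) therefore starts within $m\rho$ of one of the zeros or of an endpoint of $\Sigma$. These starting times are at least $\Delta_0$ apart, so their number is bounded independently of $V$ and $n$. By (3.13), these holds change $v$ by less than $V/4$ in total, if $V_0$ is large. Thus (3.11) also holds at the end of the $n$-th hold, which closes the induction.

*Step 4: conclusion.* During the holds of types (b) and (c) in a stage, the input is bounded. So $y$ and $\alpha$ are bounded on bounded time intervals, and the sampling times cannot accumulate within a stage. Each completed stage lasts at least $h$. We have therefore constructed a schedule, which we continue arbitrarily in the event of blow-up.

Suppose that there is no blow-up. If there are infinitely many stages, their levels tend to infinity, and continuity of $v$ makes the state unbounded. If there is a last stage, (3.12) gives $|y(t)|\to\infty$. ◁

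**Proof of Corollary 3.3:** Put $J=h-h_0$ and consider the end $+\infty$. If $f'$ does not tend to $+\infty$ there, then $c_+\le0$ and the end is not obstructing. If $f'\to+\infty$ and $c_+$ is finite, then $f'=x^{o(1)}$ and $f=x^{1+o(1)}$. The integrand in (2.1) is then $x^{1/m-1-c_+J+o(1)}$. If $c_+=+\infty$, the integrand is eventually at most $e^{-Jf'(x)/2}\le x^{-2}$.

So this end is obstructing if $mc_+J>1$, and is not if $mc_+J<1$. The other end is symmetric, and Theorems 3.1 and 3.2 apply. ◁

# 4. Examples and Applications

The following examples show the range of behavior that the test distinguishes.

**Example 4.1 (polynomials):** Let $f$ be a polynomial with $f(0)=0$, and let $h_0<h$. If $f$ has odd degree at least three and a positive leading coefficient, then $c_*=+\infty$. Otherwise $c_*\le0$. By Corollary 3.3, the system is stabilizable for no such window in the first case, and for every such window in the second.

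In particular, the unperturbed jet engine model

$$\dot x_1=\tfrac32x_1^2-\tfrac12x_1^3+x_2,\qquad\dot x_2=u$$

is $[0,h]$-stabilizable for every $h>0$. The construction in [8] needs small $h$, although it also handles disturbances and gives a bounded feedback.

By contrast, the system

$$\dot x_1=x_1^3+x_2,\qquad\dot x_2=u \tag{4.1}$$

is globally stabilizable under periodic sampling of any period, but under no window with $h_0<h$.

The obstruction in (4.1) comes from the integrator. For the scalar system $\dot x=x^3-y$ with input $y$, define an odd feedback $y=k(x)$ by

$$k(x)>x^3,\qquad\int_0^x\frac{ds}{k(x)-s^3}=h\qquad(x>0).$$

This feedback is continuous. During any hold of length at most $h$, the state moves toward zero without crossing it, at a speed of at least $|k(x)-x^3|$, where $x$ is the sampled value. The scalar system is therefore globally stabilized for all schedules. Thus adding one integrator can destroy stabilizability with positive sampling rate. ◁

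**Example 4.2 (an exact sampling bound):** Let $f(x)=\frac c2x\ln(1+x^2)$ with $c>0$. Then (H1), (H2) hold and $f'(x)=c\ln|x|+c+o(1)$. Put $d=2$ if $h_0=0$, and $d=1$ otherwise. At both ends, the integrand in (2.1) is comparable to

$$|x|^{\frac1m-1-c(h-h_0)}(\ln|x|)^{d-1+\frac1m}.$$

Hence the system is $[h_0,h]$-stabilizable if and only if

$$h-h_0\le\frac1{mc}.$$

The largest allowable sampling period in the sense of [8] is exactly $1/(mc)$, and it is attained. For a general window, only its width matters. ◁

**Example 4.3 (finer growth conditions):** Let $m=1$, and let $f$ satisfy (H1) with $f'(x)=\ln|x|+b\ln\ln|x|$ for large $|x|$. For $h-h_0=1$, the integrand is comparable to $|x|^{-1}(\ln|x|)^{d-b}$. The system is therefore $[0,1]$-stabilizable exactly when $b\le3$. For $h_0>0$, it is $[h_0,h_0+1]$-stabilizable exactly when $b\le2$. In particular, the critical width need not be attained.

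Finally, let $m$ be arbitrary and let $f'(x)=\ln|x|\cdot\ln\ln|x|$ for large $|x|$. Then $\int dx/|f|$ diverges at both ends, so (1.1) is forward complete. However, $c_*=+\infty$, and the system is not stabilizable for any $h_0<h$. The impossibility in Theorem 3.2 thus does not depend on finite escape times. ◁

# Appendix

**Proof of Lemma 3.5:** Let $H$ be the Hurwitz companion matrix defined by $\kappa$, and let $b$ be the last coordinate vector. A quadratic Lyapunov function for $H$ gives a norm and $\lambda>0$ such that $\|I+sH\|\le1-3\lambda s$ for small $s\ge0$.

Write $Z=Z(0)$ and $d=v-w$. Then $|u-w|\le(1+C_0)|d|$. For $\omega h\le1$, Taylor's formula gives

$$Z(\Delta)=Z+\omega\Delta\big(HZ+b(u-w)\big)+O\big(\omega^2\Delta^2(\|Z\|+|d|)\big).$$

Hence there is $C_1$ such that, for all sufficiently small $c_0$,

$$\|Z(\Delta)\|\le(1-2\lambda\omega\Delta)\|Z\|+C_1\omega\Delta|d|, \tag{A1}$$

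$$|\hat v+\kappa Z(\Delta)|\le(1-\Gamma\Delta)|d|+C_1\omega\Delta(\|Z\|+|d|). \tag{A2}$$

Set $\mu=\lambda/C_1$, and reduce $c_0$ so that $c_0\big(C_1(1+\mu)+\lambda\mu\big)\le\mu$. Adding $\mu$ times (A2) to (A1) gives the estimate for $N$. The last assertion is (A1) with $u=v=w$. ◁

**Proof of Lemma 3.6:** First let $f(x)=\alpha x$ and $p=0$. If $\alpha=0$, the system is a chain of $m+1$ integrators, and the last assertion of Lemma 3.5 applies in that dimension.

If $\alpha\ne0$, put $v=\alpha^{m+1}x-\sum_{j<m}\alpha^{m-j}y^{(j)}$. Then $\dot v=\alpha(v-u)$. With $y_*=0$ and $w=-\kappa Z$, the linear feedback

$$u=v-\frac{w-v}{e^{\alpha h}-1}$$

gives $v(\Delta)=v+\theta(w-v)$, where $\theta=(e^{\alpha\Delta}-1)/(e^{\alpha h}-1)$. We have $\Gamma\Delta\le\theta\le1$ for some $\Gamma\in(0,1]$ that depends only on $\alpha$ and $h$. Since $(Z,v)$ are linear coordinates, the function $N$ of Lemma 3.5 is a norm with the required contraction property.

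In both cases, scale the norm so that $\|\xi\|_\alpha\ge2|\xi|$. For general $f$, translate $\zeta(p)$ to the origin. While $|x-p|\le r$, the drift differs from the linear one by at most $\varepsilon|x-p|$. By Gronwall's inequality, the two solutions differ at time $\Delta$ by at most $C_\alpha\varepsilon\Delta\|\xi-\zeta(p)\|_\alpha$. For small $\varepsilon$, the contraction persists with half the rate. It gives $|x-p|\le r/2$, so the estimate is valid on all of $[0,h]$. ◁

**Proof of Lemma 3.7:** For an integer $M\ge1$, let $\mathcal B_M=\{|\xi|\le M\}$. Call a set $W\subseteq\mathcal B_M\times[0,M]$ *$M$-viable* if, for every $(\xi,T)\in W$ with $\xi\notin\Theta$, there is an input $|u|\le M$ such that

$$\varphi(t,\xi,u)\in\mathcal B_M\ \text{ for }t\in[0,h],\qquad(\varphi(\Delta,\xi,u),\,T-\Delta)\in W\ \text{ for }\Delta\in[h_0,h]\setminus\{0\}. \tag{A3}$$

Unions of $M$-viable sets are $M$-viable. So are their closures, because $\Theta$ is closed, $[-M,M]$ is compact, and solutions depend continuously on $(\xi,u)$. Hence there is a largest $M$-viable set $W_M$, and it is compact.

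Take $R$, the controller and $M$ from the hypothesis, with $M$ an integer. Collect the pairs $(\xi(\tau_i),M-\tau_i)$ over all $|\xi(0)|\le R$ and all schedules, up to and including the first sampling time at which the state is in $\Theta$. This set is $M$-viable, because the input is selected before the next sampling time is known. Thus $\mathcal B_R\times\{M\}\subseteq W_M$.

Let $M(\xi)$ be the least $M$ for which $W_M$ contains a pair $(\xi,T)$, and let $T(\xi)$ be the least such $T$. The function $M(\xi)$ is bounded on bounded sets. For $\xi\notin\Theta$, let $k(\xi)$ be an input that satisfies (A3) for $(\xi,T(\xi))\in W_{M(\xi)}$. On $\Theta$, let $k(\xi)=K\xi$, with $K$ from Lemma 3.6. Then $k$ is locally bounded.

Over a hold of length $\Delta$ that starts outside $\Theta$, the index $M(\xi)$ does not increase. If it stays the same, then $T(\xi)$ decreases by at least $\Delta$. Writing $M=M(\xi(0))$, we conclude that the state is in $\Theta$ at a sampling time not exceeding $M(M+h)$, and stays in $\mathcal B_M$ until then. Afterwards it remains in $\Theta$ and decays exponentially, by Lemma 3.6.

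This gives Lyapunov stability, as well as boundedness and attractivity that are uniform on bounded sets of initial states, all independently of the schedule. These three properties yield the $KL$ estimate by the standard construction in the proof of [8, Theorem 3.1]. ◁
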